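# A Deterministic Rescaling Algorithm for Linear Programs with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We combine multiplicative perceptron updates with rescaling to solve a strictly feasible system $Ax>0$ deterministically. With $m$ constraints, $n$ variables, $N$ nonzeros and radius $\rho$, the algorithm takes $\tilde O\big((n^{\varepsilon}\min\{mn,\sqrt n\,N\}+n^{c})\log(2/\rho)\big)$ real-number operations, for any fixed $\varepsilon>0$ and a constant $c=c(\varepsilon)$. For dense systems with $m\ge n^c$ this is almost linear time per bit of $1/\rho$. If no row has more than $s\le n^{1/5}$ nonzeros, the first term can be replaced by $ms^{16/9}n^{4/9}$.

## 1 Introduction

Linear programs often have far more constraints than variables. We study the homogeneous feasibility problem
$$Ax>0,$$
where $A$ is a real $m\times n$ matrix with $N$ nonzero entries. Its difficulty is measured by $\rho$, the radius of the largest feasible ball centered on the unit sphere. Throughout, $\tilde O$ hides powers of $\log(mn)$.

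Dunagan and Vempala [8] showed that a rescaled perceptron algorithm solves this problem, with high probability, in time $O(mn^4\log n\log(1/\rho))$. Peña and Soheili [21] made the rescaling deterministic. Hoberg and Rothvoss [11] and Dadush, Végh and Zambelli [7] reduced the time to $\tilde O(mn^3\log(1/\rho))$; see [9] for a recent variant. Cutting-plane methods need only $O((nN+n^3)\log(n/\rho))$ operations [12], and this bound is now deterministic [20].

Interior point methods are faster still when $m$ is large. Per bit of accuracy, they take time $\tilde O(\sqrt n(N+n^2))$ [16] or $\tilde O(mn+n^{2.5})$ [4, 3]. Both bounds rely on random sketches. One can run the method of [16] deterministically by computing leverage scores exactly, but then each of its $\sqrt n$ iterations forms a weighted Gram matrix of $A$. The deterministic solver of [2] takes at least the time of an $m\times m$ matrix product.

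Our main theorem (Theorem 3.3) gives a deterministic rescaling algorithm that attains the leading terms of both randomized bounds, up to a factor $n^\varepsilon$. For very sparse rows it goes below them. The table compares the terms that grow with $m$, per bit, with the best earlier bounds known to us.

| Nonzeros per row | Deterministic | Randomized | Theorem 3.3 (deterministic) |
|---|---|---|---|
| $n$ | $mn^{3/2+\varepsilon}$ | $mn$ | $mn^{1+\varepsilon}$ |
| $\sqrt n$ | $nN$ | $\sqrt n\,N$ | $n^{1/2+\varepsilon}N$ |
| $\mathrm{polylog}\,n$ | $\sqrt n\,N$ | $\sqrt n\,N$ | $n^{4/9}N$ |

The improvement on $\sqrt n\,N$ holds for rows with up to $n^{1/14-\delta}$ nonzeros each, provided the rows are comparably dense.

Our bounds carry a large additive polynomial in $n$, so they help only when $m$ is a large power of $n$. Unlike [8], we invert matrices of order about $n$, and the first two bounds use fast matrix multiplication. When $\log(1/\rho)$ exceeds $\sqrt n$, methods whose leading term does not involve $\rho$ [5, 25] may be faster.

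The main idea is to move the trial point one coordinate at a time in a precomputed frame, so that all $m$ constraints are tracked exactly in $O(m)$ time per move. Greedy coordinate steps make the gradient of a penalty function small. A multiplicative perceptron then uses that gradient as its violated constraint. Because the gradient is small, the perceptron's vector can be rounded coarsely, and the rounded vector changes in only one coordinate per update on average.

Several ingredients are borrowed. The multiplicative update is Littlestone's Winnow [17]. Greedy coordinate descent on an exponential loss is familiar from boosting [10]. Related couplings of descent steps with mirror steps appear in [1], and randomized coordinate methods for $\ell_\infty$ problems in [22]. Lazy updating of a Hessian goes back to Karmarkar [13]. Our reweighting of rows by leverage is in the spirit of [16, 6].

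## 2 The Algorithm

Let the rows $a_i$ of $A$ have unit length, and let $\sigma\in(0,1)$ be a guess for a lower bound on $\rho$. Arithmetic, comparisons, square roots, $\exp$ and $\ln$ have unit cost.

We work with points $z=(x,\tau,t)$ in dimension $d=n+2$, subject to
$$a_i\cdot x-\sigma\tau+t\ge0\quad(i\le m),\qquad \tau\pm x_j\ge 0\quad(j\le n),\qquad t\ge0 .$$
Write this cone as $\mathcal C=\{z:Bz\ge0\}$, where $B$ has rows $b_1,\dots,b_M$ and $M=m+2n+1$. A point of $\mathcal C$ with $t<\sigma\tau$ satisfies $Ax>0$. We force $t$ down by normalizing with
$$\ell(z)=\tau+\mu t$$
and doubling $\mu$ in every iteration.

Choose $R=\tilde O(n)$ so that $R\ge C_0d\Lambda^4$, where $\Lambda=\ln(MR)$ and $C_0$ is a large absolute constant. If $b_i$ has $N_i$ nonzeros, put $g_i=\min\{N_i^2,d^{1+\varepsilon}\}$ and $G=\sum_ig_i$.

The algorithm keeps a point $p$ and a scaling matrix $F$. An iteration alternates a perceptron phase with a reweighting phase, and ends with a rescaling phase.

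> **Algorithm.**
>
> **Input:** $A$ and $\sigma$.
> **Output:** $x$ with $Ax>0$, or the report that $\sigma>\rho$.
>
> 1. Let $\mu=1/(4d)$ and $p=(0,\tfrac12,2d)$. Let $F=3B_0$, where $B_0$ consists of the last $2n+1$ rows of $B$.
> 2. If $p=(x,\tau,t)$ has $t<\sigma\tau$, output $x$ and stop. Otherwise, if $\mu>R/\sigma$, report that $\sigma>\rho$ and stop.
> 3. Double $\mu$. Set $q=0$ and $h_i=(MR\,b_i\cdot p)^{-2}$.
> 4. Repeat $\lceil2\log_2(MR)\rceil+1$ times:
>    - (a) Compute $H=\sum_ih_ib_ib_i^T$, $\nu_i=(b_i^TH^{-1}b_i)^{1/2}$ and $w_i=\frac13\big(\frac{h_i\nu_i^2}{d}+\frac1M+\frac{g_i}G\big)$.
>    - (b) **(Perceptron)** Find the point $q'$ of Lemma 3.6 for the weights $w$, and add it to $q$.
>    - (c) **(Reweighting)** Double every $h_i$ for which $\nu_i>b_i\cdot q$ or $h_i(b_i\cdot q)^2<d/M$.
> 5. **(Rescaling)** Find the matrix $F'$ of Lemma 3.4 for the weights $h$. Set $F=\ell(q)F'$ and $p=q/\ell(q)$.
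> 6. Return to step 2.

Since $\sum_ih_i\nu_i^2=d$, the weights $w_i$ sum to one.

## 3 Analysis

The radius of $A$ is $\rho=\max_{\|x\|=1}\min_ia_i\cdot x$. Call $(F,p)$ a *rounding* if $Bp>0$, the matrix $F$ has rank $d$ and $r\le R$ rows, and

- **(R1)** $b_i^T(F^TF)^{-1}b_i\le(b_i\cdot p)^2$ for every $i$;
- **(R2)** $Fz\ge0$ and $\|Fz\|_1\le R\,\ell(z)$ for every $z\in\mathcal C$;
- **(R3)** $\frac dM\sum_ib_ib_i^T/(b_i\cdot p)^2\preceq F^TF$.

In the coordinates $Fz$, the constraints are therefore short and the feasible points have small $\ell_1$ norm. By Cauchy–Schwarz, (R1) and (R2) give
$$b_i\cdot z\le R\,(b_i\cdot p)\,\ell(z)\qquad(z\in\mathcal C).\tag{1}$$

Our main lemma says that the algorithm always holds a rounding, and the number of iterations follows from (1). The subroutines are analyzed after the main theorem. We use two known results.

**Fact A** (Lotti and Romani [18]). For each $\varepsilon>0$ there is an integer $k$ such that products of shape $(d^k\times d)(d\times d)$ and $(d\times d^k)(d^k\times d)$ take $O(d^{k+1+\varepsilon})$ operations.

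**Fact B** (method of inscribed ellipsoids [24, 14]). Starting from a simplex, one can choose query points deterministically, each in time polynomial in the dimension and the number of cuts so far, with the following property. After $T$ arbitrary halfspace cuts through the successive query points, the volume of the largest inscribed ellipsoid is at most $0.9^T$ times its initial value.

Let $I$ be any set of rows. We can compute a weighted sum of the matrices $b_ib_i^T$ over $i\in I$, or all values $b_i^TXb_i$ for a given $X$, in time
$$O\Big(\sum_{i\in I}g_i\Big)+\mathrm{poly}(n).\tag{2}$$
To do so, treat the sparse rows directly and the others in blocks of $d^k$, using Fact A.

**Lemma 3.1.** *Whenever the algorithm reaches step 2, $(F,p)$ is a rounding and $\ell(p)=1$.*

**Proof.** Initially $\ell(p)=1$ and $B_0^TB_0\succeq I$. The rows $\tau\pm x_j$ have value $1/2$ at $p$, and all other rows have value at least $d$. The left side of (R1) is at most $1/9$ for a row of $B_0$ and at most $1/3$ otherwise. On $\mathcal C$ we have $\|Fz\|_1=6n\tau+3t\le12d\,\ell(z)$, which gives (R2). The left side of (R3) is at most $4B_0^TB_0+(3/d)I\preceq F^TF$.

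Now consider one iteration. After $\mu$ is doubled, $(F,p)$ is still a rounding and $\ell(p)\le2$. So Lemma 3.6 applies, and $b_i\cdot q\ge b_i\cdot p$ at every execution of step 4(c).

During step 4 the numbers $\nu_i$ decrease, while $h_i$ and $b_i\cdot q$ increase. Hence a weight that is not doubled in some round is never doubled again. Since $h_i\nu_i^2\le1$, a weight is doubled only if $h_i(b_i\cdot p)^2<1$, so at most $\lceil2\log_2(MR)\rceil$ times. Thus nothing is doubled in the last round, and at the end
$$\nu_i\le b_i\cdot q,\qquad h_i\ge\frac{d}{M(b_i\cdot q)^2}.\tag{3}$$

Suppose that $h_i$ is doubled in a round that produced $q'$. If $\nu_i>b_i\cdot q$, then $h_i\nu_i\le h_i\nu_i^2/(b_i\cdot q)$. Otherwise $h_i\nu_i\le h_i(b_i\cdot q)\le d/(M\,b_i\cdot q)$. In both cases
$$h_i\nu_i\le\frac{3d\,w_i}{b_i\cdot q'}.$$
By Lemma 3.6(iii), a round therefore increases $\sum_ih_i\nu_i(b_i\cdot z)$ by at most $O(d)\ell(z)$, for every $z\in\mathcal C$. At step 3 this sum is at most $\ell(z)$, by (1) and $h_i\nu_i\le\sqrt{h_i}$. So at the end
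$$\sum_ih_i\nu_i(b_i\cdot z)\le O(d\Lambda)\,\ell(z).$$

Lemma 3.4 now gives $F'^TF'\succeq H$ and $\|F'z\|_1\le O(d\Lambda^2)\ell(z)$. By (3), the pair $(F',q)$ satisfies (R1) and (R3), and the scaling in step 5 preserves both. Finally $\ell(q)=O(\Lambda^2)$ by Lemma 3.6(ii). Hence $\|Fz\|_1\le O(d\Lambda^4)\ell(z)\le R\,\ell(z)$. ∎

**Theorem 3.2.** *The algorithm stops after $O(\log(R/\sigma))$ iterations. Any $x$ that it outputs satisfies $Ax>0$, and it outputs one if $\sigma\le\rho$.*

**Proof.** The first claim holds because $\mu$ doubles, and the second because $p\in\mathcal C$. Suppose $\sigma\le\rho$, and let $x^*$ attain the radius. Then $z=(x^*,1,0)$ lies in $\mathcal C$ and $\ell(z)=1$. Adding (1) for the two rows $\tau\pm x_1$ shows that $p=(x,\tau,t)$ has $\tau\ge1/R$. Also $t\le1/\mu$, since $\ell(p)=1$. So $t<\sigma\tau$ as soon as $\mu>R/\sigma$. ∎

**Theorem 3.3.** *For each fixed $\varepsilon>0$ there is a constant $c$ with the following property. Given $A$ with $\rho>0$, a deterministic algorithm finds $x$ with $Ax>0$ in*
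$$\tilde O\big((\mathcal T+n^c)\log(2/\rho)\big)$$
*real-number operations, where $\mathcal T$ is any of the following:*

- *(a) $mn^{1+\varepsilon}$;*
- *(b) $Nn^{1/2+\varepsilon}$;*
- *(c) $ms^{16/9}n^{4/9}$, if every row has at most $s\le n^{1/5}$ nonzeros.*

*The value of $\rho$ need not be known.*

**Proof.** Run the algorithm with $\sigma=R^{-1},R^{-2},R^{-4},\dots$ until it succeeds. By Theorem 3.2 this takes $O(\log(R/\rho))$ iterations in all.

We have $N_i\le g_i\le N_id^{(1+\varepsilon)/2}$, as well as $g_i\le d^{1+\varepsilon}$ and $g_i\le N_i^2$. So $G=O(\mathcal T)+\mathrm{poly}(n)$ in each of the three cases. By (2) and Lemma 3.4, everything outside step 4(b) costs $\tilde O(G+\mathrm{poly}(n))$ per iteration. Step 4(b) is executed $O(\Lambda)$ times per iteration, and Lemma 3.6 bounds its cost. ∎

The rescaling phase needs a small set of rows that controls both a quadratic form and a linear form. Sharper results of this kind are known [15]. We give a short proof using the row reduction of [19] and the Kaczmarz estimate of [23].

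**Lemma 3.4.** *Let $h>0$, and define $H$ and $\nu_i$ as in step 4(a). In time $\tilde O(G+\mathrm{poly}(n))$ we can find a matrix $F'$ whose $r=\lceil d\ln(8d)\rceil$ rows are positive multiples of rows of $B$, such that*
$$F'^TF'\succeq H,\qquad\|F'z\|_1\le O(\log d)\sum_ih_i\nu_i(b_i\cdot z)\quad(z\in\mathcal C).$$

**Proof.** Give the vector $v_i=b_i/\nu_i$ probability $\lambda_i=h_i\nu_i^2/d$. We first shrink the support of this distribution without changing its first two moments.

Let $D=d^2+d+1$. Split the support into $2D$ groups of nearly equal size, and compute the moments of each group by (2). By Carathéodory's theorem, the groups can be reweighted so that only $D$ of them remain. After $O(\log M)$ repetitions the support has at most $4D$ elements.

Change coordinates so that $H=I$. The $v_i$ are then unit vectors with $\sum\lambda_iv_iv_i^T=I/d$. Let $\bar v$ be their mean. We choose $e_1,\dots,e_r$ from the support, one at a time. Put
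$$Z_k=(I-e_ke_k^T)\cdots(I-e_1e_1^T),\qquad f_k=\sum_{j\le k}(e_j-\bar v),$$
$$\Psi_k=\frac{\|Z_k\|_F^2}{d\,(1-1/d)^k}+\frac{\sum_i\exp(v_i\cdot f_k/2)}{4D\,(1+1/d)^k},$$
where $i$ runs over the support.

Suppose $e_k$ were drawn from $\lambda$. The first term would be unchanged in expectation. The variable $X=v_i\cdot(e_k-\bar v)/2$ has mean zero, $|X|\le1$ and $\mathbb EX^2\le1/d$, so $\mathbb Ee^X\le1+1/d$. Hence some choice gives $\Psi_k\le\Psi_{k-1}$, and we find it by trying them all. Thus $\Psi_r\le2$, which yields $\|Z_r\|\le1/2$ and $v_i\cdot f_r\le O(\log d)$.

For any $z$, the vectors $z_k=Z_kz$ satisfy $\sum_k(e_k\cdot z_{k-1})^2\le\|z\|^2$. Therefore
$$\tfrac12\|z\|^2\le z\cdot(z-z_r)=\sum_k(e_k\cdot z)(e_k\cdot z_{k-1})\le\|z\|\Big(\sum_k(e_k\cdot z)^2\Big)^{1/2}.$$
So the matrix $F'$ with rows $2e_k$ satisfies $F'^TF'\succeq I$. Also
$$\sum_ke_k=r\bar v+f_r=\sum_i\lambda_i\,(r+d\,v_i\cdot f_r)\,v_i .$$
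Every $v_i$ is nonnegative on $\mathcal C$. Hence $\sum_ke_k\cdot z\le O(d\log d)\,\bar v\cdot z$ on $\mathcal C$, and $d\,\bar v\cdot z=\sum_ih_i\nu_i(b_i\cdot z)$. ∎

The next lemma is the usual analysis of Winnow, in the form we need.

**Lemma 3.5** (cf. Littlestone [17]). *Let $r\le R$, $0<\beta\le R$, $T=\lceil R\Lambda/\beta\rceil$ and $S=9R\Lambda$. Start from $c=(1,\dots,1)\in\mathbb R^r$ and make $T$ updates $c_j\leftarrow c_je^{\beta\gamma_j}$, each with a vector $\gamma$ such that*
$$\beta\|\gamma\|_\infty\le1,\qquad\gamma\cdot c\le2,\qquad\beta\sum_jc_j\gamma_j^2\le2.\tag{4}$$
*Then $\|c\|_1\le S$ throughout, and every coordinate of the average of the vectors $\gamma$ is at most $O(1/R)$.*

**Proof.** Since $e^X\le1+X+X^2$ for $|X|\le1$, an update adds at most $4\beta$ to $\|c\|_1$. Moreover $r+4\beta T\le S$. The $j$th coordinate of the average is $(\ln c_j)/(\beta T)\le(\ln S)/(R\Lambda)$. ∎

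**Lemma 3.6.** *Let $(F,p)$ be a rounding with $\ell(p)\le2$. Let $w$ be a probability vector with $3w_i\ge\max\{1/M,g_i/G\}$. For each $\mathcal T$ in Theorem 3.3, we can find in time $\tilde O(\mathcal T+\mathrm{poly}(n))$ a point $q'$ such that*

- *(i) $b_i\cdot q'\ge b_i\cdot p$ for all $i$;*
- *(ii) $\ell(q')=O(\Lambda)$;*
- *(iii) $\sum_iw_i\,(b_i\cdot z)/(b_i\cdot q')\le O(1)\,\ell(z)$ for all $z\in\mathcal C$.*

*The constants in (ii) and (iii) are absolute.*

**Proof.** We first set up a descent process common to the three cases, and then give the rules for each.

Let $V=(F^TF)^{-1}F^T$, with columns $V_j$. Let $U$ have rows $u_i=V^Tb_i/(b_i\cdot p)\in\mathbb R^r$. We have $VF=I$ and $V_j^TF^TFV_j\le1$. So (R1) and (R3) give
$$\|u_i\|\le1,\qquad\sum_iu_{ij}^2\le M/d.\tag{5}$$

*The penalty.* Let $\psi(\xi)=-\ln\xi$ for $\xi\ge1$, and $\psi(\xi)=e^{1-\xi}-1$ for $\xi\le1$. Define
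$$\Phi(y)=\ell(Vy)+\sum_iw_i\psi(u_i\cdot y),\qquad E(y)=\sum_iw_i\psi''(u_i\cdot y).$$
We claim that, for some $\Gamma=\Theta(\Lambda)$, the condition $\Phi(y)\le2$ implies
$$\Phi(y)\ge-\Gamma,\qquad\ell(Vy)\le\Gamma,\qquad\min_iu_i\cdot y\ge-\Gamma,\qquad3E(y)\le\Gamma.\tag{6}$$

To see this, let $D=\max\{0,-\min_iu_i\cdot y\}$. The point $Vy+Dp$ lies in $\mathcal C$, so $X=\ell(Vy+Dp)$ is nonnegative. By (1), $u_i\cdot y\le RX$, and hence
$$\psi(u_i\cdot y)\ge\psi''(u_i\cdot y)-1-\ln(1+RX).$$
Since $w_i\ge1/(3M)$, we also have $D\le\ln(1+3ME)$. Therefore
$$\Phi(y)\ge X-2D+E-1-\ln(1+RX)\ge\tfrac12(X+E)-O(\Lambda),$$
and (6) follows.

*The model.* Each row has an *anchor* $\alpha_i$. Write $\bar\alpha_i=\max\{1,\alpha_i\}$, and replace $\psi$ by the quadratic
$$\psi_i(\xi)=\psi(\alpha_i)+\psi'(\alpha_i)(\xi-\alpha_i)+\psi''(\alpha_i)(\xi-\alpha_i)^2 .$$
The *window* of the row is the interval $|\xi-\alpha_i|\le\bar\alpha_i/10$. Since $|(\ln\psi'')'(\xi)|\le2/\max\{1,\xi\}$, the ratio $\psi''(\xi)/\psi''(\alpha_i)$ lies in $[4/5,5/4]$ on the window. We also have $\psi''(\alpha_i)\bar\alpha_i=|\psi'(\alpha_i)|$. So on the window,
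$$\tfrac38\psi''(\alpha_i)(\xi-\alpha_i)^2\le\psi_i(\xi)-\psi(\xi)\le\tfrac35\psi''(\alpha_i)(\xi-\alpha_i)^2,\tag{7}$$
$$-\psi_i'(\xi)\ge\tfrac12|\psi'(\xi)|\ge\frac1{2\max\{1,\xi\}}.\tag{8}$$
Put
$$Q(y)=\ell(Vy)+\sum_iw_i\psi_i(u_i\cdot y),\qquad\gamma=-\nabla Q(y),\qquad W=\nabla^2Q.$$

Start at $y=Fp$ with all anchors equal to $1$. Then $u_i\cdot y=1$ and $Q\le2$. Let $\eta=1/1000$. Each set of rules below has three properties:

- It moves $y$ by at most $\eta$ at a time.
- It maintains estimates $\tilde\xi_i$ within $\eta$ of $u_i\cdot y$.
- It never increases a potential $P$, which equals $Q$ plus nonnegative terms that start at zero.

After each action, we *re-anchor* every row with $|\tilde\xi_i-\alpha_i|\ge\bar\alpha_i/20$ by setting $\alpha_i=\tilde\xi_i$. Both $u_i\cdot y$ and $\tilde\xi_i$ then always lie within $\bar\alpha_i/20+3\eta$ of the anchor, which is inside the window. Hence $\Phi\le Q\le P\le2$. Thus (6) holds throughout, $\operatorname{tr}W\le\Gamma$, and $P$ falls by $O(\Lambda)$ in total.

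By (7) and $\psi''(\alpha_i)\bar\alpha_i^2\ge1$, re-anchoring row $i$ lowers $Q$ by at least
$$w_i\,\psi''(\alpha_i)\bar\alpha_i^2\Big(\tfrac38(0.049)^2-\tfrac34\eta^2\Big)\ge\frac{w_i}{2000}.$$
So there are $O(M\Lambda)$ re-anchorings, and their values $g_i$ sum to $O(G\Lambda)$. After each action we update the coefficients of $Q$ for the re-anchored rows in one batch, using (2). There will be $\mathrm{poly}(R)$ actions. We therefore know $\gamma$ and $W$ exactly at all times, at total cost $\tilde O(G+\mathrm{poly}(n))$.

*Short steps.* The Hessian of $P$ will have norm at most $\mathrm{poly}(R)$. If $P$ has slope at most $-1/\mathrm{poly}(R)$ in a unit direction, a step of suitable length $1/\mathrm{poly}(R)\le\eta/4$ lowers it by $1/\mathrm{poly}(R)$. We call this a *short step*. There are only $\mathrm{poly}(R)$ of them.

In particular, if $\gamma\cdot c>1$ and $\|c\|\le\mathrm{poly}(R)$, we may *advance*, that is, take a short step along $c$. An advance does not require reading the rows. Once $Uc$ is known, each estimate is an affine function of the number of advances. We keep the rows in a heap, keyed by the advance at which they next need re-anchoring. The heap is rebuilt in $O(M)$ time whenever $c$ changes or all estimates are recomputed.

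*The output.* The rules *record* certain pairs $(y_k,\gamma_k)$. They end with a probability vector $\pi$ such that
$$\sum_k\pi_k\gamma_{kj}\le O(1/R)\quad\text{for every }j.\tag{9}$$
We return $q'=V\sum_k\pi_ky_k+(\Gamma+1)p$. Parts (i) and (ii) follow from (6).

For (iii), let $z\in\mathcal C$. By (R2) and (9), $\sum_k\pi_k\gamma_k\cdot Fz\le O(1)\ell(z)$. On the other hand, (8) and (6) give
$$\gamma_k\cdot Fz\ge-\ell(z)+\sum_iw_i\,\frac{b_i\cdot z}{b_i\cdot p}\cdot\frac1{2(u_i\cdot y_k+\Gamma+1)}.$$
Averaging over $k$ and using the convexity of $1/\xi$ proves (iii).

It remains to achieve (9) within each time bound. In every case we repeatedly apply the first rule whose condition holds.

**Case (a).** Compute $U$ explicitly by Fact A. Maintain the vector $c$ of Lemma 3.5 with $\beta=1$, and a rounded copy $\bar c$, initially equal to $c$. The estimates are the exact values $Uy$, and we also keep $U\bar c$. Let $P=Q$ and $\kappa=1/(3\sqrt S)$.

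1. If $\|\gamma\|>\kappa$, choose $j$ maximizing $\gamma_j^2/(W_{jj}+1/R)$. Move $y_j$ in the direction of $\gamma_j$ by $\eta\kappa/\sqrt{2\Gamma(W_{jj}+1/R)}$.
2. If $\gamma\cdot\bar c>1$, advance along $\bar c$.
3. Record $(y,\gamma)$ and update $c$. Reset $\bar c_j=c_j$ wherever $|\sqrt{c_j}-\sqrt{\bar c_j}|\ge1$.

We stop after $T=\lceil R\Lambda\rceil$ records.

In rule 1, the numbers $W_{jj}+1/R$ sum to at most $2\Gamma$, so $\gamma_j^2\ge\kappa^2(W_{jj}+1/R)/(2\Gamma)$. The move has length at most $\eta\kappa\sqrt R\le\eta$. It lowers $Q$ by at least
$$\frac{\eta\kappa^2}{2\Gamma}-\frac{\eta^2\kappa^2}{4\Gamma}\ge\frac{\eta\kappa^2}{4\Gamma}.$$
Hence rule 1 is used $\tilde O(n)$ times.

In rule 3 we have $\|\gamma\|\le\kappa$, and $\|c\|_1\le S$ by induction. Since $|c_j-\bar c_j|\le2\sqrt{c_j}+1$,
$$\gamma\cdot c\le1+\kappa(2\sqrt S+\sqrt r)\le2,\qquad\sum_jc_j\gamma_j^2\le S\kappa^2\le1 .$$
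Thus (4) holds, and Lemma 3.5 gives (9) with $\pi$ uniform.

An update changes the numbers $\sqrt{c_j}$ by at most $\sum_j\sqrt{c_j}\,|\gamma_j|\le\kappa\sqrt S\le1$ in total. So there are at most $T$ resets. A reset, like a use of rule 1, reads one column of $U$ and takes $O(M)$ time. The total cost is $\tilde O(mn^{1+\varepsilon}+\mathrm{poly}(n))$.

**Case (b).** Now $U$ is kept implicitly, and a product with it costs $O(N)+\mathrm{poly}(n)$. Write $y=y^0+\Delta$, with $\Delta=0$ initially, and use the estimates $Uy^0$. To *flush* is to set $y^0=y$ and $\Delta=0$ and to recompute the estimates. Advances move $y^0$. Let
$$K=\sqrt R,\qquad P=Q(y)+\frac{\|\Delta\|^2}{2K}.$$
The vector $c$ is the current query point of Fact B, started on the simplex
$$\Sigma=\Big\{c:\ c_j\ge-K,\ \sum_jc_j\le R+K\Big\}.$$

1. If $\|\Delta\|\ge\eta/2$, flush.
2. If $\|\nabla_\Delta P\|>\eta/K$, move $\Delta$ by a short step against this gradient.
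3. If $\gamma\cdot c>1$, advance along $c$.
4. Record $(y,\gamma)$, make the cut $\{c':\gamma\cdot c'\ge\gamma\cdot c\}$, and take the next query point.

If a recorded $\gamma$ is zero, (9) is immediate. Otherwise we stop after $T=\lceil10R/K\rceil$ records. Each recorded vector has $\|\gamma\|\le2\eta/K$.

Suppose some $c^*\ge0$ with $\|c^*\|_1\le R$ had $\gamma_k\cdot c^*\ge2$ for all $k$. The simplex
$$\Big\{c:\ c_j\ge c_j^*-K,\ \sum_j(c_j-c_j^*)\le K\Big\}$$
is a homothetic copy of $\Sigma$ inside $\Sigma$. Its volume is smaller by the factor $(1+R/((r+1)K))^r\le e^{R/K}$. It is a coordinate projection of a regular simplex of inradius $K\sqrt{1+1/r}$, so its largest inscribed ellipsoid lies within distance $2K$ of $c^*$. On that ellipsoid $\gamma_k\cdot c\ge2-4\eta>1$, so the ellipsoid survives every cut. This contradicts Fact B, because $0.9^T<e^{-R/K}$.

By the minimax theorem, some $\pi$ therefore satisfies (9) with right side $2/R$. Multiplicative weights [10] finds one with right side $3/R$, deterministically and in $\mathrm{poly}(R)$ time.

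A flush lowers $P$ by $\Omega(1/K)$. So the flushes and records need $\tilde O(\sqrt n)$ products with $U$. The total cost is $\tilde O(\sqrt n\,N+G+\mathrm{poly}(n))$.

**Case (c).** We let $\Delta$ grow larger between flushes and track the few rows that it affects. Put
$$K=(n^2/s)^{2/9},\qquad\beta=R/K,\qquad K'=\sqrt{\beta S}=\tilde O(n/\sqrt K).$$
Since $s\le n^{1/5}$, we have $K\ge n^{2/5}$.

Let $c$ be the vector of Lemma 3.5, and let $\hat c_j=c_j+1$. Besides $y=y^0+\Delta$, keep a snapshot $\bar\Delta$, which starts at zero and is also cleared by a flush. With $\phi(t)=\sqrt{1+t^2}-1$, define
$$\Xi(\Delta)=\frac1{2R}\sum_j\hat c_j\,\phi\Big(\frac{K\Delta_j}{\hat c_j}\Big),\qquad P=Q(y)+\Xi(\Delta)+\frac{\|\Delta-\bar\Delta\|^2}{2K'}.$$
Call row $i$ *affected* if $|u_i\cdot\bar\Delta|>\eta/2$. Its estimate is $u_i\cdot(y^0+\bar\Delta)$ if it is affected, and $u_i\cdot y^0$ otherwise.

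1. If $\Xi(\Delta)\ge1/(2K)$, flush.
2. If $\|\Delta-\bar\Delta\|\ge\eta/4$, set $\bar\Delta=\Delta$. Find the affected rows, and update the estimates and heap keys that change.
3. If $\|\nabla_\Delta P\|>\eta/K'$, move $\Delta$ by a short step against this gradient.
4. If $\gamma\cdot c>1$, advance along $c$.
5. Record $(y,\gamma)$, flush, and update $c$ with the recorded $\gamma$.

We stop after $T=\lceil K\Lambda\rceil$ records. We always have $\|\Delta-\bar\Delta\|\le\eta/2$, so the estimates are accurate to within $\eta$. The total drop in $P$ allows $\tilde O(K)$ uses of rule 1 and $\tilde O(K')$ uses of rule 2.

At a record, $\gamma=\nabla\Xi+e$ with $\|e\|\le2\eta/K'$. Moreover $\partial_j\Xi=\phi'/(2\beta)$ and $\sum_j\hat c_j\phi\le\beta$, where $\phi$ and $\phi'$ are evaluated at $K\Delta_j/\hat c_j$. Since $|\phi'|\le1$ and $\phi'^2\le2\phi$, we get
$$\beta\|\gamma\|_\infty\le\tfrac12+2\eta,\qquad\beta\sum_jc_j\gamma_j^2\le1+2\beta S\|e\|^2\le2 .$$
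Thus (4) holds, and Lemma 3.5 gives (9).

We must still find the affected rows in rule 2. Split $\bar\Delta=\Delta'+\Delta''$, where $\Delta'$ keeps the coordinates with $K|\bar\Delta_j|\le\hat c_j$. Rule 1 did not apply, and $\phi(t)\ge\min\{t^2,|t|\}/3$. Hence
$$\sum_j\frac{\Delta_j'^2}{\hat c_j}\le\frac{3R}{K^3},\qquad\|\Delta''\|_1\le J:=\frac{3R}{K^2}.$$
An affected row has $|u_i\cdot\Delta'|>\eta/4$ or $|u_i\cdot\Delta''|>\eta/4$.

In the first case, Cauchy–Schwarz gives $\sum_j\hat c_ju_{ij}^2\ge\eta^2K^3/(48R)$. By (5), only $\tilde O(Mn/K^3)$ rows satisfy this. We list them whenever $c$ changes. This takes $O(Ms^2)+\mathrm{poly}(n)$ time, because the sum is a quadratic form in the sparse vector $b_i/(b_i\cdot p)$.

For the second case, call an entry $u_{ij}$ *large* if $|u_{ij}|\ge\zeta:=\eta/(8J)$. The other entries contribute at most $\eta/8$ to $|u_i\cdot\Delta''|$, and the large entries of a row have $\ell_1$ norm at most $1/\zeta$. So the row has a large entry in a column with $|\Delta_j''|\ge\eta\zeta/8$. There are $O(J^2)$ such columns, and by (5) each has $O(MJ^2/d)$ large entries. This gives $\tilde O(Mn^3/K^8)$ candidate rows.

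The large entries are found once, at the start, and stored by column. Build a balanced binary tree on the $r$ columns, and store $\sum_jV_jV_j^T$ at each node, summed over its leaves. The squared norm of $u_i$ on a node can then be evaluated in $O(s^2)$ time. Descend only into nodes where it is at least $\zeta^2$. There are at most $1/\zeta^2$ such nodes per level, so the cost over all rows is $\tilde O(Ms^2n^2/K^4)$.

Given $V\bar\Delta$, each candidate row is tested exactly in $O(s)$ time. Apart from $\mathrm{poly}(n)$ and logarithmic factors, the total cost is
$$Ms^2K+\frac{Ms^2n^2}{K^4}+\frac n{\sqrt K}\,Ms\Big(\frac n{K^3}+\frac{n^3}{K^8}\Big).$$
Since $K\ge n^{2/5}$, this is $O(Ms^2K+Msn^2K^{-7/2})=O(Ms^{16/9}n^{4/9})$. ∎

## 4 The Standard Form

Suppose the system $Ax\le b$, $x\ge0$ has a solution at which every inequality is strict. As in [8], add a variable $x_0$ and solve
$$bx_0-Ax>0,\qquad x>0,\qquad x_0>0 .$$
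Then $x/x_0$ solves the original system. The reduction adds one column, $n+1$ rows, and at most one nonzero to each old row. So Theorem 3.3 applies, with the radius and row sparsity of the new system.

Suppose the entries of a strictly feasible homogeneous system are integers of absolute value at most $Y$. By Cramer's rule and Hadamard's inequality, $Ax\ge\mathbf 1$ has a solution of norm $(nY)^{O(n)}$. Hence $\log(1/\rho)=O(n\log(nY))$, and the number of operations is polynomial in the input length. All our bounds count operations on real numbers; we have not analyzed the precision needed to carry them out in the bit model.
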